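# Sharp Conditions for Superlinear Convergence of an Interior-Point Method for Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze the infeasible-interior-point algorithm of Ralph and Wright, unmodified, on monotone variational inequalities with Lipschitz continuous derivatives and nonsingular Newton matrices. Call a primal-dual solution *regular* if it is strictly complementary and satisfies a local error bound. Every run with a regular limit point converges with Q-order exactly $1+\tau$, where $\tau\in(0,1)$ is a parameter of the algorithm. No constraint qualification or uniqueness is required.

Regularity is also necessary, in two senses. First, it follows from a uniform local order greater than one for the Newton step. Second, suppose that the data are sufficiently smooth, a strictly complementary solution exists, $\tau>1/2$, and the step parameters are fixed and generic. Then, for almost every starting point, a bounded run has order greater than $3/2$ only if its limit is regular. For analytic data on a bounded feasible set with a Slater point, such parameters give a zero–one law: either all runs have order $1+\tau$, or almost all have order at most $3/2$.

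## 1 Introduction

Let $\Phi:\mathbb R^N\to\mathbb R^N$ be monotone, and let $g:\mathbb R^N\to\mathbb R^P$ have convex components. The subject of this paper is the variational inequality

$$\text{find } z\in\mathcal C=\{z: g(z)\le0\}\ \text{ with }\ (z'-z)^T\Phi(z)\ge0\ \text{ for all } z'\in\mathcal C. \tag{1}$$

With $f(z,\lambda)=\Phi(z)+Dg(z)^T\lambda$, its Karush–Kuhn–Tucker system is

$$f(z,\lambda)=0,\qquad y+g(z)=0,\qquad(\lambda,y)\ge0,\qquad\lambda^Ty=0. \tag{2}$$

A *solution* will mean a triple $w=(z,\lambda,y)$ that satisfies (2). It is *strictly complementary* if $\lambda+y>0$.

Ralph and Wright [12] gave an interior-point algorithm for (2). Their main theorem says that, if the iterates have a limit point, the complementarity gap converges with Q-order at least $1+\tau$ and the iterates converge with R-order at least $1+\tau$. It assumes a Slater point, strict complementarity, a second-order condition that makes $z$ unique, and a constant rank condition. They later removed the constant rank condition [13]. Vicente and Wright [17] proved a related local result for nonconvex programs.

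Tseng [16] showed that local superlinear convergence of path-following methods can be derived from an error bound, without isolated solutions. His is the closest earlier work on sufficient conditions, and we take from it the idea of using an error bound. The closest work on necessary conditions is that of Monteiro and Wright [11], who showed that strict complementarity is needed for monotone linear complementarity problems. Methods that take other steps can do without it; see [10, 15] for linear problems and [2, 4, 7] for nonlinear ones. We know of no published result showing that an error bound is necessary for interior-point iterations on nonlinear problems.

We determine what the algorithm of [12] needs in order to attain its rate. The data are assumed to have Lipschitz derivatives near the solutions, and the Newton matrices to be nonsingular.

- **Sufficiency.** One regular limit point gives Q-order exactly $1+\tau$, for the iterates as well as the gap (Theorem 2). If a strictly complementary solution exists and all such solutions are regular, then under a rank condition implied by the assumptions of [12], the multipliers of affine constraints need not be assumed to have a limit point.
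- **Uniform necessity.** If the Newton step has an order greater than one, uniformly near a solution, then that solution is regular (Theorem 3). No additional smoothness is used.
- **Necessity along almost every run.** Suppose that $\Phi\in C^3$, $g\in C^4$, a strictly complementary solution exists, and the step parameters are fixed and generic with $\tau>1/2$. Then, for almost every starting point, the run is bounded and has order greater than $3/2$ if and only if it has a regular limit point (Theorem 4).

The third result concerns the actual iterates, which need not follow any central path. It leaves open whether a set of runs of positive measure can reach a nonregular solution with an order in $(1,3/2]$.

Section 2 recalls the algorithm. Section 3 proves global convergence and states the main theorems, whose assumptions are discussed in Section 4. Sections 5 and 6 contain the proofs. Section 7 treats bounded feasible sets, with consequences for analytic, quadratic, and generic problems.

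### Notation and Terminology

We write $e=(1,\dots,1)$, $\Lambda=\operatorname{diag}(\lambda)$, $Y=\operatorname{diag}(y)$, and

$$\mu=\lambda^Ty/P,\qquad r=y+g(z),\qquad H(w)=(f,\,r,\,\Lambda Ye),\qquad\mathcal O=\{w:(\lambda,y)>0\}.$$

The notation $a\lesssim b$ means $a=O(b)$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Estimates that involve $\mu$ are asserted for small $\mu$, uniformly on the set under discussion. The *Q-order* of a positive sequence $a_k\to0$ is $\liminf\log a_{k+1}/\log a_k$. We say "exactly" when the limit exists.

A positive semidefinite matrix need not be symmetric, but it has the same kernel as its transpose. The map $(z,\lambda)\mapsto(f,-g)$ is monotone for $\lambda\ge0$. Hence any two points $w,w'$ with $\lambda,\lambda'\ge0$ satisfy

$$\lambda'^Ty+\lambda^Ty'\le\lambda^Ty+\lambda'^Ty'+(f-f')^T(z-z')-(r-r')^T(\lambda-\lambda'). \tag{3}$$

## 2 The Algorithm

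The iterates lie in neighborhoods

$$\Omega(\gamma,\beta)=\{w\in\mathcal O:\ \|f\|\le\beta\mu,\ \|r\|\le\beta\mu,\ \lambda_iy_i\ge\gamma\mu\text{ for all }i\},$$

where $\gamma\in(0,1)$ and $\beta>0$. The search directions are defined by

$$DH(w)\,\Delta^\sigma w=-H(w)+\sigma\mu\,(0,0,e). \tag{4}$$

The Newton direction is $\Delta w=\Delta^0w=(\Delta z,\Delta\lambda,\Delta y)$.

The parameters satisfy $\chi,\kappa,\tau\in(0,1)$, $\bar\alpha\in(0,1]$, $\bar\sigma,\bar\gamma\in(0,\frac12)$, $0<\gamma_{\min}<\gamma_{\max}\le\frac12$, $\beta_{\min}>0$, and $0<\rho<\min\{(\bar\gamma/2)^{1/\tau},1-\kappa\}$. Set

$$\gamma_t=\gamma_{\min}+\bar\gamma^t(\gamma_{\max}-\gamma_{\min}),\qquad\beta_t=\beta_{\min}\prod_{j=1}^t(1+\bar\gamma^j),\qquad\beta_{\max}=\beta_{\min}\exp(3/2).$$

A run starts at $w^0\in\Omega(\gamma_{\max},\beta_{\min})$ with counter $t_0=0$. Iteration $k$, with $t=t_k$ and $\theta_k=\bar\gamma^{-t}\mu_k^\tau$, proceeds as follows.

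1. **Fast step.** If $\theta_k<1$, let $\alpha_k$ be the first of the numbers $(1-\theta_k)\chi^j$, $j=0,1,\dots$, for which $w^k+\alpha_k\Delta w^k\in\Omega(\gamma_{t+1},\beta_{t+1})$. If this point has gap at most $\rho\mu_k$, accept it as $w^{k+1}$ and set $t_{k+1}=t+1$.
2. **Safe step.** If no fast step was accepted, choose $\sigma\in[\bar\sigma,\frac12]$ and $\alpha^0\in[\bar\alpha,1]$. Let $\alpha_k$ be the first of the numbers $\alpha^0\chi^j$ for which $w^{k+1}=w^k+\alpha_k\Delta^\sigma w^k$ lies in $\Omega(\gamma_t,\beta_t)$ and $\mu_{k+1}\le[1-\alpha_k\kappa(1-\sigma)]\mu_k$. Set $t_{k+1}=t$.

This is the algorithm of [12], with $\gamma$ updated as in the analysis there. We disregard finite termination at an exact solution.

All iterates lie in $\Omega(\gamma_{\min},\beta_{\max})$. A fast step at least halves $\theta_k$, and a safe step decreases it, so $\theta_k\downarrow0$ whenever $\mu_k\to0$. Let $\sigma_k$ be the value of $\sigma$ used at step $k$, with $\sigma_k=0$ for fast steps. The last block of (4) gives

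$$\frac{\lambda_i^{k+1}}{\lambda_i^k}+\frac{y_i^{k+1}}{y_i^k}=2-\alpha_k+\frac{\alpha_k\sigma_k\mu_k}{\lambda_i^ky_i^k}. \tag{5}$$

## 3 Convergence

### 3.1 Global Convergence

**Assumption 1.** $\Phi$ is $C^1$ and monotone, and each $g_i$ is $C^2$ and convex.

Fix a set $\mathcal A$, possibly empty, of indices of affine constraints. Write $\pi(w)=(z,(\lambda_i)_{i\notin\mathcal A})$.

**Assumption 2.** For every $z$, the only vector $d$ with $Dg(z)d=0$, $D^2g_i(z)d=0$ for all $i$, and $D\Phi(z)d\in\operatorname{ran}Dg_{\mathcal A}^T$ is $d=0$.

For $\mathcal A=\emptyset$, this says exactly that $DH$ is nonsingular on $\mathcal O$. Indeed, block elimination reduces $DH$ to

$$D\Phi+\sum_i\lambda_iD^2g_i+Dg^TY^{-1}\Lambda Dg,$$

a sum of positive semidefinite matrices of which only the first can be nonsymmetric. The assumption for any $\mathcal A$ implies it for $\mathcal A=\emptyset$. The condition used in [12], positive definiteness of $D_zf$ on $\ker Dg$ for $\lambda>0$, implies it for every $\mathcal A$.

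**Lemma 1.** *Under Assumptions 1 and 2, each point of $\mathcal O$ has a neighborhood in which safe step lengths are bounded away from zero.*

*Proof.* Uniformly near the point,
$$H(w+\alpha\Delta^\sigma w)=(1-\alpha)H(w)+\alpha\sigma\mu(0,0,e)+o(\alpha).$$
Up to $o(\alpha)$, the centrality, residual, and decrease tests therefore hold with slacks at least $\alpha\sigma(1-\gamma_t)\mu$, $\alpha\sigma\beta_t\mu$, and $\alpha(1-\kappa)(1-\sigma)\mu$. All sufficiently small $\alpha$ pass. ∎

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $\mathcal C\ne\emptyset$.*

*(i) If $\{z^k\}$ has a limit point, then $\mu_k\to0$.*

*(ii) If $\mathcal C$ is bounded and some $\bar z\in\mathcal C$ has $g_i(\bar z)<0$ for all $i\notin\mathcal A$, then $\{\pi(w^k)\}$ is bounded.*

*Proof.* Convexity and (4) give $r^{k+1}\ge(1-\alpha_k)r^k$. Fix an index $l$ and a point $\bar z\in\mathcal C$. For $k\ge l$, put
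$$\omega_k=\prod_{j=l}^{k-1}(1-\alpha_j),\qquad\hat z^k=\omega_kz^l+(1-\omega_k)\bar z,\qquad s^k=\omega_ky^l-(1-\omega_k)g(\bar z)\ge0.$$
Then $g(\hat z^k)\le r^k-s^k$. Using convexity again,

$$(\lambda^k)^Ts^k\le(\lambda^k)^T\big(y^k+g(z^k)-g(\hat z^k)\big)\le P\mu_k+\big(f^k-\Phi(z^k)\big)^T(z^k-\hat z^k). \tag{6}$$

The right side is bounded on any subsequence on which $z^k$ is bounded.

(i) Suppose that $\inf\mu_k>0$. Then only finitely many steps are fast, and the decrease test gives $\sum\alpha_k<\infty$. For large $l$ we have $\inf_k\omega_k>0$, so (6) bounds $\lambda^k$ on a subsequence on which $z^k$ converges. Thus $\{w^k\}$ has a limit point, and this point lies in $\mathcal O$. Lemma 1 now contradicts $\alpha_k\to0$.

(ii) The convex function $\max_ig_i$ has one nonempty bounded level set, so all its level sets are bounded. Since $g_i(z^k)\le\beta_{\max}\mu_0$, the sequence $\{z^k\}$ is bounded. Apply (6) with $l=0$, noting that $s_i^k\ge\min\{y_i^0,-g_i(\bar z)\}>0$ for $i\notin\mathcal A$. ∎

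### 3.2 Superlinear Convergence and Its Converses

The remaining assumptions are stated in Section 4. Assumption 3 is Lipschitz continuity of the derivatives. Assumption 4 says that a strictly complementary solution exists, and Assumption 5 says that all such solutions are regular.

**Theorem 2.** *Suppose that Assumptions 1–3 hold, and that either*

*(A) $\{w^k\}$ has a regular limit point, or*

*(B) Assumptions 4 and 5 hold and $\{\pi(w^k)\}$ has a limit point.*

*Then all steps from some index on are fast, with $\alpha_k=1-\theta_k$. The whole sequence converges to a regular solution $w^*$, and*
$$\mu_{k+1}/(\theta_k\mu_k)\to1,\qquad\|w^k-w^*\|\asymp\mu_k.$$
*Both $\{\mu_k\}$ and $\{\|w^k-w^*\|\}$ have Q-order exactly $1+\tau$.*

The next theorem applies in particular to any solution that is a limit point of a run.

**Theorem 3.** *Suppose that Assumptions 1–3 hold, and let $w^*$ be a solution in the closure of some $\Omega(\gamma,\beta)$. The following are equivalent.*

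*(a) $w^*$ is regular.*

*(b) For all $\gamma,\beta$, we have $\|\Delta w\|=O(\mu)$ as $w\to w^*$ in $\Omega(\gamma,\beta)$.*

*(c) For every choice of parameters, each run started close enough to $w^*$ takes only fast steps, with $\alpha_k=1-\theta_k$ and $\mu_{k+1}\le2\theta_k\mu_k$.*

*(d) For all $\gamma,\beta$ there is $\nu\in(0,1)$ with the following property. Each $w\in\Omega(\gamma,\beta)$ near $w^*$ admits a step length $\alpha\in(0,1]$ such that $(\lambda,y)+\alpha(\Delta\lambda,\Delta y)\ge0$ and*
$$(1-\alpha)\mu+\|H(w+\alpha\Delta w)\|=O(\mu^{1+\nu}).$$

Statement (d) does not refer to any particular line search. It asks only that the predicted and the actual residual both have some order greater than one.

**Theorem 4.** *Suppose that Assumptions 1, 2, and 4 hold, that $\Phi\in C^3$, and that $g\in C^4$. Let all safe steps use the same $\sigma$ and $\alpha^0$. Given $\sigma,\chi,\bar\gamma$, the following holds for almost every $\tau\in(\frac12,1)$, almost every $\alpha^0$, and all admissible values of the other parameters.*

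*For almost every starting point, the run is bounded with $\{\mu_k\}$ of Q-order greater than $3/2$ if and only if it has a regular limit point.*

## 4 Assumptions for Superlinear Convergence

**Assumption 3.** $D\Phi$ and the $D^2g_i$ are Lipschitz continuous near the $z$ component of each solution.

**Assumption 4.** There is a strictly complementary solution $w^\circ$.

Let $\mathcal B=\{i:\lambda_i^\circ>0\}$, and let $\mathcal N$ be its complement. By (3), every solution has $\lambda_{\mathcal N}=0$ and $y_{\mathcal B}=0$. Define

$$x=(z,\lambda_{\mathcal B}),\qquad G(x)=\big(\Phi(z)+Dg_{\mathcal B}(z)^T\lambda_{\mathcal B},\ -g_{\mathcal B}(z)\big),\qquad J=DG.$$

Where $\lambda_{\mathcal B}\ge0$, the map $G$ is monotone and $J$ is positive semidefinite. If $\lambda_{\mathcal B}>0$ and $v=(d,u)\in\ker J(x)$, then $v^TJv=0$ yields

$$Dg_{\mathcal B}d=0,\qquad D^2g_id=0\ \ (i\in\mathcal B),\qquad D\Phi\,d=-Dg_{\mathcal B}^Tu. \tag{7}$$

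Solutions correspond to the points of
$$\mathcal X=\{x:G(x)=0,\ \lambda_{\mathcal B}\ge0,\ g_{\mathcal N}(z)\le0\},$$
which is convex by monotonicity. Strictly complementary solutions correspond to the subset $\mathcal X^\circ$ on which both inequalities are strict. Let $\mathcal T$ be the subspace parallel to the affine hull of $\mathcal X$. Then $\mathcal T\subset\ker J(x)$ for all $x\in\mathcal X$.

**Definition.** A solution $w^*$ is *regular* if it is strictly complementary, $x^*$ lies in the relative interior of $\mathcal X$, and $\ker J(x^*)=\mathcal T$.

Equivalently, $x^*\in\mathcal X^\circ$, and $x^*+sv\in\mathcal X$ for each $v\in\ker J(x^*)$ and all small $|s|$. This is an analogue of the Morse–Bott property, whose equivalence with error bounds for $C^2$ minimization is established in [14].

**Assumption 5.** Every strictly complementary solution is regular.

**Lemma 2.** *Under Assumptions 1 and 4, the following are equivalent for $x^*\in\mathcal X^\circ$:*

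*(i) $w^*$ is regular;*

*(ii) $\operatorname{dist}(x,\mathcal X)\lesssim\|G(x)\|$ for $x$ near $x^*$;*

*(iii) $\ker J(x^*)$ lies in the tangent cone to $\mathcal X$ at $x^*$.*

*Proof.* Assume (i). For $x$ near $x^*$, the projection $\bar x$ of $x$ on the affine hull lies in $\mathcal X$, and $G(x)=J(x^*)(x-\bar x)+o(\|x-\bar x\|)$. Since $J(x^*)$ is injective on $\mathcal T^\perp$, (ii) follows. Next, (ii) implies (iii) because $G(x^*+sv)=o(s)$ for $v\in\ker J(x^*)$. Finally, the tangent cone always lies in $\mathcal T\subset\ker J(x^*)$. Under (iii) these three sets coincide, which gives (i). ∎

The hypotheses of [12] imply ours. They require the two-sided projection of $D_zf(z^\circ,\lambda)$ on $\ker Dg_{\mathcal B}(z^\circ)$ to be invertible for certain optimal multipliers $\lambda$. If this holds for even one of them, then (7) forces $d=0$ at $x^\circ$. So $\ker J(x^\circ)=\{0\}\times\ker Dg_{\mathcal B}^T$, and these directions stay in $\mathcal X$. Hence $w^\circ$ is regular and $z^\circ$ is unique. The same argument then applies at every point of $\mathcal X^\circ$.

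For analytic data, Assumption 5 can be checked at one point.

**Lemma 3.** *Under Assumption 1, if $\Phi$ and $g$ are real analytic and one solution is regular, then Assumption 5 holds.*

*Proof.* By analyticity, $G$ vanishes on the affine hull of $\mathcal X$. So $\mathcal X^\circ$ lies in the relative interior of $\mathcal X$. It remains to show that $\ker J(p)\subset\ker J(q)$ for all $p,q\in\mathcal X^\circ$.

For $x$ near $p$, monotonicity gives $G(x)^T(x-p-v)\ge0$ for all $v$ in a fixed ball of $\mathcal T$. The component of $G(x)$ in $\mathcal T$ is therefore $O(\|G(x)\|\,\|x-p\|)$. The same holds near $q$. Let $d\in\ker J(p)$, and let $u$ be arbitrary. Since $p-q\in\mathcal T$,
$$0\le\big(G(p+sd)-G(q+su)\big)^T\big(p-q+s(d-u)\big)\le s^2\big(C\|u\|^2-d^TJ(q)u\big)+o(s^2),$$
with $C$ independent of $u$. Hence $d^TJ(q)u\le C\|u\|^2$ for all $u$. This gives $J(q)^Td=0$, and so $J(q)d=0$. ∎

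## 5 Proof of the Superlinear Convergence Result

In Sections 5.1–5.3, Assumptions 1, 2, and 4 are in force, and $\mathcal W$ is a subset of some $\Omega(\gamma,\beta)$ on which $\pi(w)$ is bounded. When $\mathcal W$ itself is bounded, we take $\mathcal A=\emptyset$.

### 5.1 Sizes of the Components

For bounded points, the first part of the next lemma is standard [5, 12]. We need it without a bound on $\lambda_{\mathcal A}$, because multipliers can diverge in infeasible methods when there is no Slater point [6].

**Lemma 4.** *On $\mathcal W$,*
$$y_i=O(\mu),\ \ \lambda_i\gtrsim1\quad(i\in\mathcal B),\qquad\lambda_i\asymp\mu,\ \ y_i\asymp1\quad(i\in\mathcal N).$$
*Moreover, there is a bounded choice of $\tilde x=(z,\tilde\lambda_{\mathcal B})$, differing from $x$ only in the components indexed by $\mathcal A\cap\mathcal B$, such that*
$$\tilde\lambda_i\gtrsim1,\qquad G(\tilde x)=G(x)=O(\mu),\qquad J(\tilde x)=J(x).$$
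*As $\mu\to0$, all limit points of $\tilde x$ lie in $\mathcal X^\circ$.*

*Proof.* We use a fact about polyhedra. For a fixed matrix $M$, each $a\ge0$ splits as $a'+u$ with $a',u\ge0$, $Mu=0$, and $\|a'\|\lesssim\|Ma\|$. Indeed, the set $\{a'\ge0:Ma'=Ma\}$ is the sum of its recession cone and the convex hull of its basic solutions.

The vectors $y$ and $Dg_{\mathcal A}^T\lambda_{\mathcal A}$ are bounded, because $r$ and $f$ are. So $\lambda=\lambda'+u$, where $\lambda'\ge0$ is bounded and $u$ lies in the polyhedral cone
$$U=\{u\ge0:\operatorname{supp}u\subset\mathcal A,\ Dg^Tu=0\}.$$
Applying (3) to $(z,\lambda',y)$ and $w^\circ$ gives $\lambda^{\circ T}y+y^{\circ T}\lambda'=O(\mu)$.

For $u\in U$, the function $u^Tg$ is constant, so $u^Ty=u^Ty^\circ+u^Tr$. When $\mu$ is small, each of the finitely many generators of $U$ therefore satisfies $u^Ty^\circ\le2u^Ty$. The inequality extends to all of $U$. For the vector $u$ in our splitting, it gives $u^Ty^\circ\le2P\mu$.

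Thus $y_{\mathcal B}$ and $\lambda_{\mathcal N}$ are $O(\mu)$. The lower bounds follow from $\lambda_iy_i\ge\gamma\mu$. Also $G(x)=(f-Dg_{\mathcal N}^T\lambda_{\mathcal N},\,y_{\mathcal B}-r_{\mathcal B})=O(\mu)$.

Let $c>0$ be a lower bound for the components of $\lambda_{\mathcal B}$. To obtain $\tilde x$, split $\lambda_{\mathcal A\cap\mathcal B}-ce$ with $M=Dg_{\mathcal A\cap\mathcal B}^T$ and discard the part in the kernel. The last claim holds because $g_{\mathcal N}(z)=r_{\mathcal N}-y_{\mathcal N}$ stays negative and bounded away from zero. ∎

### 5.2 The Reduced Newton Equations

Define the symmetric positive semidefinite matrix

$$E=\operatorname{diag}\Big(\sum_{i\in\mathcal N}\big[\lambda_iD^2g_i+\tfrac{\lambda_i}{y_i}Dg_i^TDg_i\big],\ \ \Lambda_{\mathcal B}^{-1}Y_{\mathcal B}\Big).$$

Lemma 4 gives $\|E\|=O(\mu)$. Eliminating the $y$ and $\lambda_{\mathcal N}$ components from $DH(w)d=(p_1,p_2,p_3)$ leaves

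$$(J+E)d_x=\Big(p_1-Dg_{\mathcal N}^TY_{\mathcal N}^{-1}(p_3-\Lambda p_2)_{\mathcal N},\ \ \Lambda_{\mathcal B}^{-1}(p_3)_{\mathcal B}-(p_2)_{\mathcal B}\Big). \tag{8}$$

For the Newton direction, this reads

$$(J+E)\Delta x=-G(x)-\big(Dg_{\mathcal N}^TY_{\mathcal N}^{-1}\Lambda_{\mathcal N}r_{\mathcal N},\ 0\big)=-G(x)+(O(\mu^2),0). \tag{9}$$

For $v=(v_z,v_{\mathcal B})$, write $|v|=\|(v_z,v_{\mathcal B\setminus\mathcal A})\|$ and $\|v\|_E^2=v^TEv$.

**Lemma 5.** *On $\mathcal W$, every $v$ satisfies*

$$|v|\lesssim\|Jv\|+\mu^{-1/2}\|v\|_E. \tag{10}$$

*If $(J+E)v=p-Eh$, with $p_i=0$ for $i\in\mathcal A\cap\mathcal B$, then*

$$|v|+\mu^{-1/2}\|v\|_E\lesssim\|p\|/\mu+\|h\|. \tag{11}$$

*If $\mathcal W$ is bounded, then $\|DH(w)^{-1}\|=O(1/\mu)$.*

*Proof.* Lemma 4 and the bound $y_i/\lambda_i\ge\gamma\mu/\lambda_i^2$ give $\|v\|_E^2\gtrsim\mu Q(v)$, where
$$Q(v)=\sum_{i\in\mathcal N}\big[v_z^TD^2g_iv_z+(Dg_iv_z)^2\big]+\|v_{\mathcal B\setminus\mathcal A}\|^2.$$
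Let $V=\{v:|v|=0,\ Dg_{\mathcal B}^Tv_{\mathcal B}=0\}$, which is a fixed subspace. Adding an element of $V$ to $v$ does not change $|v|$, $Jv$, or $Q(v)$.

At any point with positive $\lambda_{\mathcal B}$, the conditions $Jv=0$ and $Q(v)=0$ imply $v\in V$, by (7) and Assumption 2. The points $\tilde x$ lie in a compact set of such points. So $\|v\|\lesssim\|Jv\|+Q(v)^{1/2}$ on $V^\perp$, and (10) follows.

For (11), put $a=\mu^{-1/2}\|v\|_E$ and $b=\|p\|/\mu+\|h\|$. The equation gives $\|Jv\|\lesssim\mu(a+b)$, so $|v|\lesssim a+\mu b$ by (10). Since $J$ is positive semidefinite,
$$\mu a^2\le v^T(J+E)v\le|v|\,\|p\|+\|v\|_E\|h\|_E\lesssim\mu(ab+\mu b^2).$$
Hence $a\lesssim b$, which proves (11). The last claim follows from (8) and (11) by back substitution. ∎

### 5.3 The Fast Step Estimate

**Lemma 6.** *Suppose also that Assumption 3 holds and that $\operatorname{dist}(\tilde x,\mathcal X)=O(\mu)$ on $\mathcal W$. Then*
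$$\|\Delta z\|+\|\Delta y\|=O(\mu),\qquad|\Delta\lambda_i|\lesssim\mu(1+\lambda_i),$$
*and, uniformly for $\alpha\in[0,1]$,*

$$H(w+\alpha\Delta w)=(1-\alpha)H(w)+O(\mu^2). \tag{12}$$

*Proof.* Choose $h=O(\mu)$ with $\tilde x+h\in\mathcal X$. By Taylor's theorem at $\tilde x$, we have $G(x)+J(x)h=O(\mu^2)$, and the components indexed by $\mathcal A\cap\mathcal B$ vanish exactly. By (9), the estimate (11) applies to $v=\Delta x-h$ with $p=O(\mu^2)$. Hence
$$|\Delta x|=O(\mu),\qquad\|\Delta x\|_E^2=O(\mu^3).$$

It follows that $\Delta y=-r-Dg\,\Delta z=O(\mu)$, so $\Delta y_i/y_i=O(\mu)$ for $i\in\mathcal N$. For $i\in\mathcal B$,
$$(\Delta\lambda_i/\lambda_i)^2\le\|\Delta x\|_E^2/(\lambda_iy_i)=O(\mu^2).$$
The identity $\Delta\lambda_i/\lambda_i+\Delta y_i/y_i=-1$ now gives $\Delta\lambda_{\mathcal N}=O(\mu)$ and $\Delta\lambda_i\Delta y_i=O(\mu^2)$ for all $i$.

Finally, $f$ is the sum of a linear function of $\lambda_{\mathcal A}$ and a function of $\pi(w)$ with Lipschitz derivative. The step in $\pi(w)$ is $O(\mu)$, so (12) follows. ∎

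### 5.4 Proof of Theorem 2

In both cases $\mu_k\to0$, by Theorem 1, and so $\theta_k\downarrow0$. In case (A), take $\mathcal A=\emptyset$. Let $\pi^*$ be the limit point of $\{\pi(w^k)\}$ given by the hypothesis, and set
$$\mathcal W=\{w\in\Omega(\gamma_{\min},\beta_{\max}):\|\pi(w)-\pi^*\|\le\delta\}.$$
Lemmas 2 and 4 give $\operatorname{dist}(\tilde x,\mathcal X)=O(\mu)$ on $\mathcal W$. In case (A) this holds for small $\delta$. In case (B) it holds because the limit points of $\tilde x$ form a compact subset of $\mathcal X^\circ$. So Lemma 6 applies.

The acceptance argument is that of [12]. Let $w=w^k\in\mathcal W$, with $\mu$ and $\theta=\theta_k$ small, and put $w^+=w+(1-\theta)\Delta w$. By (12), $\mu^+=\theta\mu+O(\mu^2)$. Since $\theta\bar\gamma^t=\mu^\tau$, we also get

$$\lambda_i^+y_i^+-\gamma_{t+1}\mu^+\ge(1-\bar\gamma)(\gamma_{\max}-\gamma_{\min})\mu^{1+\tau}-O(\mu^2)>0,$$

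$$\beta_{t+1}\mu^+-\max\{\|f^+\|,\|r^+\|\}\ge\bar\gamma\beta_{\min}\mu^{1+\tau}-O(\mu^2)>0.$$

Along the segment from $w$ to $w^+$, each product $\lambda_iy_i$ is at least $\gamma_{\min}\mu^{1+\tau}-O(\mu^2)>0$. Hence $w^+\in\mathcal O$. Moreover,
$$\mu^+=\theta\mu\,\big(1+O(\mu^{1-\tau})\big)\le\rho\mu.$$
The first trial point is therefore accepted.

Begin at a large $k$ with $\|\pi(w^k)-\pi^*\|\le\delta/2$. Each accepted step changes $\pi$ by $O(\mu_j)$ and reduces $\mu_j$ by at least the factor $\rho$. By induction, all later iterates lie in $\mathcal W$ and all later steps are fast.

Lemma 6 gives $1+\lambda_i^{j+1}\le(1+O(\mu_j))(1+\lambda_i^j)$, so $\lambda_{\mathcal A}^j$ is bounded as well. Thus $\Delta w^j=O(\mu_j)$, and the iterates converge to some $w^*$ with $\|w^j-w^*\|\lesssim\mu_j$. In the other direction, $\mu_j\le\|H(w^j)\|\lesssim\|w^j-w^*\|$. The limit is strictly complementary by Lemma 4, and it is regular by hypothesis.

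Since $\mu_{j+1}/\mu_j\to0$, we have $t_j\le j=o(|\log\mu_j|)$. Therefore $\log\mu_{j+1}/\log\mu_j\to1+\tau$. ∎

## 6 Proofs of the Converse Results

### 6.1 A Bound for $\Delta z$

Both converses start from the following observation, which does not use strict complementarity.

**Lemma 7.** *Suppose that Assumptions 1 and 2 hold, and let $\nu\in(0,1)$. Let $w$ range over a bounded subset of $\Omega(\gamma,\beta)$, with step lengths $\alpha\le1$ such that $(1-\alpha)\mu+\|r(w+\alpha\Delta w)\|=O(\mu^{1+\nu})$. Then*
$$\|\Delta z\|\lesssim\|(\Delta\lambda,\Delta y)\|+\mu^\nu.$$

*Proof.* Suppose that $\Delta z\neq0$, and put $d=\Delta z/\|\Delta z\|$. By Assumption 2 and compactness, there is a fixed $c>0$ with
$$\|D_zf\,d\|+\|Dg\,d\|+\sum_id^TD^2g_id\ge2c.$$
If the first two terms add up to at least $c$, then (4) gives $\|\Delta z\|\lesssim\|(\Delta\lambda,\Delta y)\|+\mu$.

Otherwise, consider the nondecreasing function
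$$b(s)=e^T[g(z+sd)-g(z)-sDg(z)d],\qquad s\ge0.$$
It satisfies $b(s)\ge cs^2/4$ on a fixed interval $[0,s_0]$. By (4),
$$b(\alpha\|\Delta z\|)=e^T[r(w+\alpha\Delta w)-(1-\alpha)r(w)]=O(\mu^{1+\nu}).$$
Hence $\|\Delta z\|=O(\mu^{(1+\nu)/2})=O(\mu^\nu)$. ∎

### 6.2 Proof of Theorem 3

Lemmas 2, 4, and 6 show that (a) implies (b). Statement (b) and Assumption 3 give (12), so the induction of Section 5.4, begun at $k=0$, proves (c). To deduce (d) from (c), take $\gamma_{\max}=\min\{\gamma,\frac12\}$ and $\beta_{\min}=\beta$, and consider the first step.

Now assume (d), and write $w^+=w+\alpha\Delta w$. We use the Newton flow $\dot w=\Delta w(w)$. Along it, $H(w(s))=\exp(-s)H(w(0))$, so the flow preserves each $\Omega(\gamma,\beta)$.

*Step 1: strict complementarity.* Work near $w^*$ in a set $\Omega(\gamma,\beta)$ whose closure contains $w^*$. The nonnegative ratios $\lambda_i^+/\lambda_i$ and $y_i^+/y_i$ have sum $2-\alpha=1+O(\mu^\nu)$ and product $O(\mu^\nu)$. So each index is of exactly one of two types:

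- type I, where $\Delta\lambda_i/\lambda_i=O(\mu^\nu)$ and $\Delta y_i/y_i=-1+O(\mu^\nu)$;
- type II, where the roles of $\lambda_i$ and $y_i$ are reversed.

Let $m(w)$ be the sum of $y_i$ over type I and $\lambda_i$ over type II. Lemma 7 gives

$$\|\Delta w\|\lesssim m(w)+\mu^\nu. \tag{13}$$

In particular, $w^+$ is bounded. Applying (3) to $w^+$ and $w^*$ gives $\lambda^{*T}y^++y^{*T}\lambda^+=O(\mu^{1+\nu})$. An index of type I has $\lambda_i^+\ge\lambda_i/2\gtrsim\mu$, so $y_i^*=0$. Likewise, an index of type II has $\lambda_i^*=0$. Hence $m(w)\to0$ as $w\to w^*$.

While the flow remains near $w^*$, the types are constant by continuity, and $\dot m\le-m/2$. By (13), the length of the path is $O(m(w(0))+\mu(0)^\nu)$. A path started close enough to $w^*$ therefore stays near $w^*$, exists for all $s\ge0$, and converges to a solution.

Along this path, $\log\lambda_i$ for type I and $\log y_i$ for type II have integrable derivatives. The limit is therefore strictly complementary, so Assumption 4 holds. Lemma 4 then shows that $w^*$ is itself strictly complementary. The two types are consequently $\mathcal B$ and $\mathcal N$, and $m=O(\mu)$. Thus, in every $\Omega(\gamma,\beta)$ and with the corresponding $\nu$,

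$$\|\Delta w\|=O(\mu^\nu)\quad\text{near }w^*. \tag{14}$$

*Step 2: a Hölder error bound.* Let $x$ be near $x^*$. If $G(x)=0$, then $x\in\mathcal X$. Otherwise, set
$$\mu=\|G(x)\|,\qquad y_{\mathcal N}=-g_{\mathcal N}(z),\qquad\lambda_i=\mu/y_i\ \ (i\in\mathcal N),\qquad y_i=\mu/\lambda_i\ \ (i\in\mathcal B).$$
The resulting point $w$ lies in $\Omega(\frac12,\beta)$ for a fixed $\beta$, and $w\to w^*$ as $x\to x^*$. Let $\nu$ be the exponent for this neighborhood.

Parametrize the flow through $w$ by its gap $t$, so that $t\,w'(t)=-\Delta w(w(t))$. By (14), the path is defined for $0<t\le\bar\mu$ and stays in any prescribed neighborhood of $w^*$, provided that $\bar\mu$ and $\|x-x^*\|$ are small. Letting $t\to0$, we obtain

$$\operatorname{dist}(x,\mathcal X)\lesssim\|G(x)\|^p\quad\text{near }x^*, \tag{15}$$

with $p=\nu$.

*Step 3: raising the exponent.* Suppose that (15) holds with some $p\le\frac12$, and put $q=p(1+\nu)<1$. Let $D(t)=\operatorname{dist}(x(t),\mathcal X)$, and let $w^+$ be the point that (d) assigns to $w(t)$.

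Since $w^+$ is near $w^*$, the components of $\lambda_{\mathcal B}^+$ and $y_{\mathcal N}^+$ are bounded away from zero. So $y_{\mathcal B}^+$ and $\lambda_{\mathcal N}^+$ are $O(t^{1+\nu})$, and hence $G(x^+)=O(t^{1+\nu})$. By (15), $\operatorname{dist}(x^+,\mathcal X)\le Ct^q$.

Now $x^+=x(t)-\alpha tx'(t)$ with $\frac12\le\alpha\le1$, and the distance function is convex. For almost every $t$, it follows that $D-\alpha tD'\le Ct^q$. Hence $(D/t)'\ge-2Ct^{q-2}$. Integrating from $\mu$ to the fixed value $\bar\mu$ gives $D(\mu)\lesssim\mu^q$. So (15) holds with exponent $q$ on a smaller neighborhood.

After finitely many repetitions, (15) holds with $p>\frac12$. For $v\in\ker J(x^*)$, Assumption 3 gives $G(x^*+sv)=O(s^2)$, so $\operatorname{dist}(x^*+sv,\mathcal X)=o(s)$. Lemma 2 now gives (a). ∎

### 6.3 Proof of Theorem 4

The "if" part follows from Theorem 2. For the converse, consider a bounded run of Q-order greater than $3/2$. We show that its late steps nearly preserve displacements in the kernel of the limiting Jacobian. At a nonregular limit, such displacements destroy the fast rate.

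*Step 1: the form of the late steps.* Choose $\nu\in(\frac12,\tau)$ with $\mu_{k+1}\le\mu_k^{1+\nu}$ for large $k$. By Lemma 4 and boundedness, the components of $y_{\mathcal B}$ and $\lambda_{\mathcal N}$ are $\asymp\mu$, and those of $\lambda_{\mathcal B}$ and $y_{\mathcal N}$ are $\asymp1$.

For each $i$, one ratio in (5) is therefore $O(\mu_k^\nu)$. The other is at least
$$1+(1-\alpha_k)+\alpha_k\sigma_k/P-O(\mu_k^\nu),$$
and its partial products are bounded. Hence $\sum_k[(1-\alpha_k)+\alpha_k\sigma_k/P]<\infty$. For large $k$, the step is consequently fast and $\alpha_k>\chi$, so $\alpha_k=1-\theta_k$.

Since $t_k\le k=o(|\log\mu_k|)$, we have $\theta_k\le\mu_k^\nu$ eventually. Now (5) gives $(\Delta\lambda^k,\Delta y^k)=O(\mu_k^\nu)$, and Lemma 7 gives the same bound for $\Delta z^k$. The run therefore converges to a strictly complementary solution $w^*$, with $\|w^k-w^*\|=O(\mu_k^\nu)$.

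*Step 2: the error is $O(\mu_k)$.* Write $\delta_k=x^k-x^*=a+b$, where $b\in\ker J(x^*)$ and $a$ is orthogonal to this kernel. We suppress $k$ where convenient. Since $G(x)=O(\mu)$ and $\|\delta_k\|^2=o(\mu)$, we have $a=O(\mu)$.

Suppose that $b\ne0$, and put $\hat b=b/\|b\|$ and $\psi=\hat b^TG$. Then $\psi(x^*)=0$ and $D\psi(x^*)=0$. The function $\hat b^TJ(\cdot)\hat b$ is nonnegative near $x^*$ and vanishes at $x^*$. Its gradient there, which is $D^2\psi(x^*)\hat b$, is therefore zero. Taylor's theorem gives
$$\hat b^TJ(x)=O(\mu),\qquad\hat b^TG(x)=O(\mu^2+\|\delta_k\|^3).$$
By (9), $(J+E)(\delta_{k+1}-\delta_k)=-\alpha_kG(x)+O(\mu^2)$. Consequently,
$$\|b\|_E^2/\|b\|\le\hat b^T(J+E)b\lesssim\mu\|\delta_{k+1}\|+\mu^2+\|\delta_k\|^3.$$

Since $J(x)b=o(\|b\|)$, inequality (10) gives $\|b\|_E^2\gtrsim\mu\|b\|^2$. Also $\|\delta_k\|^3/\mu=o(\|\delta_k\|)$. Whether or not $b=0$, we conclude that
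$$\|\delta_k\|\le C(\mu_k+\|\delta_{k+1}\|)$$
for large $k$. Both $\mu_k$ and $\|\delta_k\|$ tend to zero faster than any geometric sequence, so iterating this inequality gives $\delta_k=O(\mu_k)$. Lemma 4 and the identity $y=r-g(z)$ then give $\|w^k-w^*\|=O(\mu_k)$.

*Step 3: the derivative of a late step.* Let
$$\Psi_t(w)=w+(1-\bar\gamma^{-t}\mu^\tau)\Delta w(w),\qquad M=DH(w^*),$$
and let $U_j$ be the ball of radius $\mu_j^{5/4}$ about $w^j$. For large $j$, we have $U_j\subset\Omega(\gamma_{\min}/2,2\beta_{\max})$ and $\mu\asymp\mu_j$ on $U_j$. By Lemma 5, $DH^{-1}=O(1/\mu_j)$ there. Differentiating (4) with $\sigma=0$ gives

$$I+D(\Delta w)=-DH^{-1}D^2H[\Delta w,\cdot\,]. \tag{16}$$

At the center, $\Delta w^j=w^*-w^j+O(\mu_j^{3/2})$. Gronwall's inequality along radii, applied to (16), shows that $\Delta w=O(\mu_j)$ and $D(\Delta w)=O(1)$ on $U_j$. Hence $\Delta w=w^*-w+O(\mu_j^{5/4})$ on $U_j$, and so
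$$-D^2H[\Delta w,\cdot\,]=DH(w)-M+O(\mu_j^{5/4}).$$
The function $\bar\gamma^{-t_j}\mu^\tau$ is $O(\mu_j^{1/2})$ on $U_j$, and its gradient is $O(\mu_j^{-1/2})$. Therefore

$$D\Psi_{t_j}(w)=\Pi(w)+O(\mu_j^{1/4}),\qquad\Pi(w)=DH(w)^{-1}\big(DH(w)-M\big).$$

The matrix $\Pi$ is bounded and acts as the identity on $\ker M$. Moreover, $M\Pi=(DH-M)(I-\Pi)=O(\mu_j)$.

Consider a second orbit $\hat w^{j+1}=\Psi_{t_j}(\hat w^j)$. Let $\xi_j=\hat w^j-w^j$, and put $a_j=\operatorname{dist}(\xi_j,\ker M)$. Whenever $\hat w^j\in U_j$, integration along the segment from $w^j$ to $\hat w^j$ gives

$$a_{j+1}\le C_1\mu_j^{1/4}\|\xi_j\|,\qquad\|\xi_{j+1}-\xi_j\|\le C_1\big(a_j+\mu_j^{1/4}\|\xi_j\|\big). \tag{17}$$

*Step 4: a nonregular limit is exceptional.* For integers $t,C\ge0$, let $\Gamma(t,C)$ be the Borel set of points whose orbit under $\Psi_t,\Psi_{t+1},\dots$ stays in $\mathcal O$ and satisfies, at every index $j$,
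$$\hat\mu_{j+1}\le\hat\mu_j^{3/2},\qquad\operatorname{dist}(\hat x^j,\mathcal X)\le C\hat\mu_j.$$
By Steps 1 and 2, there is a $C$ such that $w^k\in\Gamma(t_k,C)$ for all large $k$. We claim that, if $w^*$ is not regular and $k$ is large, then $w^k$ is not a Lebesgue density point of $\Gamma(t_k,C)$.

By Lemma 2, some $v\in\ker J(x^*)$ lies outside the tangent cone to $\mathcal X$ at $x^*$. Extend it to $d\in\ker M$ by setting the $\lambda_{\mathcal N}$ and $y_{\mathcal B}$ components to zero and the $y_{\mathcal N}$ component to $-Dg_{\mathcal N}(z^*)v_z$. Scale so that $\|d\|=1$. By convexity, there is $\eta\in(0,1)$ with
$$\operatorname{dist}(x^*+sv,\mathcal X)\ge2\eta s\qquad(s\ge0).$$
Choose $\varepsilon>0$ small and $k$ large, so that
$$(1+C_1)\varepsilon+2C_1(1+C_1)\sum_{j\ge k}\mu_j^{1/4}\le\eta.$$

For $m\ge k$, put $s=\frac12\mu_m^{5/4}$, and take any $\hat w^k$ with $\|\xi_k-sd\|\le\varepsilon s$. Induction using (17) shows that $\|\xi_j-sd\|\le\eta s$ for $k\le j\le m+1$. Indeed, for $j\le m$ this bound gives $\|\xi_j\|\le2s\le\mu_j^{5/4}$, so (17) applies, and the increments add up to at most the amount just chosen. Hence
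$$\operatorname{dist}(\hat x^{m+1},\mathcal X)\ge\eta s-O(\mu_{m+1})\ge\tfrac12\eta\mu_m^{5/4}-O(\mu_m^{3/2}).$$

If $\hat w^k$ belonged to $\Gamma(t_k,C)$, the left side would be at most $C\hat\mu_m^{3/2}=O(\mu_m^{3/2})$. This is impossible for large $m$. So, for arbitrarily small $s$, the ball of radius $\varepsilon s$ about $w^k+sd$ misses $\Gamma(t_k,C)$. This proves the claim.

By the Lebesgue density theorem, the points that lie in some $\Gamma(t,C)$ without being density points of it form a null set $Z$. We have shown that every bounded run of order greater than $3/2$ with a nonregular limit meets $Z$.

*Step 5: returning to the starting point.* Every step is given by one of the countably many $C^1$ maps
$$w\mapsto w+\chi^j\alpha^0\Delta^\sigma w,\qquad w\mapsto w+\chi^j(1-\bar\gamma^{-t}\mu^\tau)\Delta w$$
on $\mathcal O$. Fix $w$. The Jacobian determinant of the first map is a polynomial in $\alpha^0$ that equals $1$ at $\alpha^0=0$.

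The determinant of the second map is an analytic function of $\tau\in\mathbb R$. If $\mu\ne1$, there is a $\tau_0$ with $\mu^{\tau_0}=\bar\gamma^t$. Since $D\mu\,\Delta w=-\mu$, the determinant at $\tau_0$ equals $1+\chi^j\tau_0$. This is nonzero for almost every $w$.

By Fubini's theorem, for almost every $\tau$ and $\alpha^0$, all these maps have null critical sets. By the inverse function theorem, their preimages of null sets are null. The starting points of the runs that meet $Z$ therefore lie in a countable union of null sets. ∎

The words "almost every starting point" cannot be omitted. Take $\Phi(z)=z^3$ and $g(z)=(z-1,-z-1)$. The only solution is strictly complementary but not regular. A run with $z^0=0$, $y^0=e$, and $\lambda_1^0=\lambda_2^0$ keeps these relations. Along it, (12) holds with no error term, so the run has order $1+\tau$.

## 7 Convergence from Every Starting Point

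Throughout this section, Assumptions 1 and 2 hold, $\mathcal C$ is bounded, and some $\bar z\in\mathcal C$ satisfies $g_i(\bar z)<0$ for all $i\notin\mathcal A$. Theorems 1 and 2 give the following result at once.

**Corollary 1.** *Under Assumptions 3–5, every run satisfies the conclusions of Theorem 2.*

The multiplier set may be unbounded here, yet the computed multipliers converge. If $\mathcal C$ has a Slater point, Theorem 1 with $\mathcal A=\emptyset$ shows that every run is bounded. The corresponding result in [12, Lemma 14] assumes that $\mu_k\to0$.

The next lemma carries the obstruction of Monteiro and Wright [11] over to analytic data.

**Lemma 8.** *If $\Phi$ and $g$ are real analytic and no solution is strictly complementary, then every bounded run has $\liminf\mu_{k+1}/\mu_k>0$.*

*Proof.* The run lies in a semianalytic set $\mathcal W=\{w\in\Omega(\gamma_{\min},\beta_{\max}):\|w\|\le R\}$. By Theorem 1 it has a limit point $w^*$ that is a solution, and $\lambda_i^*=y_i^*=0$ for some $i$. The curve selection lemma [8] says that a point in the closure of a semianalytic set is the endpoint of an analytic arc that otherwise lies in the set. Along such an arc ending at $w^*$, we have
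$$\lambda_i\asymp\mu^p,\qquad y_i\asymp\mu^{1-p}$$
for some $p\in(0,1)$.

If $w,w'\in\mathcal W$ have the same gap, then (3) gives $\lambda_iy_i'+\lambda_i'y_i=O(\mu)$. Hence $\lambda_i\asymp\lambda_i'$ and $y_i\asymp y_i'$, so the two estimates hold throughout $\mathcal W$. The right side of (5) is at least $1$, which gives $(\mu_{k+1}/\mu_k)^p+(\mu_{k+1}/\mu_k)^{1-p}\gtrsim1$. ∎

**Corollary 2 (zero–one law).** *Let $\Phi$ and $g$ be real analytic, let $\mathcal C$ have a Slater point, and choose the parameters as in Theorem 4. If a regular solution exists, then every run has Q-order exactly $1+\tau$. Otherwise, almost every run has Q-order at most $3/2$.*

*Proof.* In the first case, use Lemma 3 and Corollary 1. In the second, use Theorem 4 if Assumption 4 holds, and Lemma 8 if it does not. ∎

**Corollary 3.** *Let $\Phi$ be affine and let each $g_i$ be quadratic. If a strictly complementary solution exists, then every run satisfies the conclusions of Theorem 2. Otherwise, no bounded run has $\mu_{k+1}/\mu_k\to0$.*

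*Proof.* Let $x\in\mathcal X^\circ$ and $v\in\ker J(x)$. By (7), $G$ is affine along the line $x+sv$, so it vanishes there. Hence Assumption 5 holds. Apply Corollary 1 and Lemma 8. ∎

For example, take
$$\Phi=(1,0,0,0),\qquad g(z)=(z_4,\ -z_4,\ z_2^2-z_1,\ -z_1,\ \|z\|^2-1),\qquad\mathcal A=\{1,2\}.$$
The solutions have $z=(0,0,z_3,0)$ with $|z_3|\le1$, $\lambda_1=\lambda_2$, $\lambda_3+\lambda_4=1$, and $\lambda_5=0$. The Slater, second-order, and constant rank conditions of [12] all fail. By Corollary 3, every run converges with order $1+\tau$.

Our last result shows that Assumptions 4 and 5 are typical, even when the constraints are degenerate and are not perturbed. Related genericity results for optimization appear in [1, 3].

**Corollary 4.** *Let $D\Phi$ and the $D^2g_i$ be locally Lipschitz, and let $\mathcal C$ have a Slater point. For almost every $q\in\mathbb R^N$, every run on the problem with $\Phi-q$ in place of $\Phi$ satisfies the conclusions of Theorem 2.*

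*Proof.* The map $S$ that sends $q$ to the solution set of the shifted problem (1) is maximal monotone, with domain $\mathbb R^N$. By Mignot's theorem [9], such a map is differentiable almost everywhere. That is, for almost every $q$, we have $S(q)=\{z\}$, and there is a matrix $A$ such that each $z'\in S(q')$ satisfies $z'=z+A(q'-q)+o(\|q'-q\|)$.

Fix such a $q$. Let $\mathcal I$ be the active set at $z$, and let $\lambda$ be a multiplier. Feasibility of the perturbed solutions gives $Dg_{\mathcal I}Ap\le0$ for all $p$, so $Dg_{\mathcal I}A=0$. By the Slater condition, the problems with shift $q+sp$ have multipliers $\lambda(s)$ that are bounded and supported in $\mathcal I$ as $s\downarrow0$. Subtracting the optimality conditions gives

$$p=\Big[D\Phi+\sum_{i\in\mathcal I}\lambda_i(s)D^2g_i\Big]Ap+Dg^T\,\frac{\lambda(s)-\lambda}{s}+o(1), \tag{18}$$

with all derivatives evaluated at $z$.

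For $j\in\mathcal I$, take $p=-Dg_j^T$. Then $Ap=0$, because $z\in S(q-sp)$ for $s>0$. By (18), $p$ lies in the closed cone
$$\{Dg^Tu:\operatorname{supp}u\subset\mathcal I,\ u_i\ge0\text{ whenever }\lambda_i=0\}.$$
Write $p=Dg^Tu$ accordingly, and let $e^j$ be the $j$th coordinate vector. For small $\varepsilon>0$, the vector $\lambda+\varepsilon(u+e^j)$ is a multiplier with positive $j$th component. Averaging over $j$ proves Assumption 4, with $\mathcal B=\mathcal I$.

Finally, let $x\in\mathcal X^\circ$ and $(d,u)\in\ker J(x)=\ker J(x)^T$. Then (7) holds, and $D\Phi^Td=Dg_{\mathcal B}^Tu$. Put $p=d$ in (18) and take the inner product with $d$. In the limit,
$$\|d\|^2=u^TDg_{\mathcal B}Ad=0.$$
So $\ker J(x)=\{0\}\times\ker Dg_{\mathcal B}^T$, and Assumption 5 holds. Corollary 1 completes the proof. ∎
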